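\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}

\title{Sharp Bounds for Matrix Completion\\ without Bounded Entries or Finite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Weng proved a logarithm-free error bound for matrix completion with bounded entries and finite noise variance. We show that sharp bounds need neither assumption. Given only an upper bound on the rank and on the number of corrupted responses, one estimator recovers an arbitrary low-rank matrix outside a set of entries of optimal size. The sampling distribution is arbitrary and unknown, and the noise only needs to have mean zero. When the entries happen to be bounded, the same estimator attains the minimax Frobenius rate jointly in the noise tails, the entry bound, the non-uniformity of the sampling and the number of corruptions. All constants are universal. The estimator is not computationally efficient, but we prove that no deterministic tuning of the nuclear norm penalized Huber estimator reaches this rate.
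\end{abstract}

\noindent\textbf{MSC2020:} Primary 62J99, 62H12; secondary 62G35, 15A83.\\
\textbf{Keywords:} Matrix completion, infinite variance, adaptive estimation, minimax optimality.

\section{Introduction}

In matrix completion, a large matrix of low rank is estimated from noisy observations of some of its entries. The best understood methods penalize the nuclear norm. Their convergence rates are known for light-tailed noise \cite{KLT11,NW12,Klopp14}, for noise with finite variance \cite{Minsker18,YSZ24}, and for corrupted observations \cite{KLT17}. All these rates exceed the lower bound of \cite{KLT11} by a logarithm of the dimension.

Liu and Weng \cite{LW24} removed that logarithm for three such estimators. Their bounds are optimal in the sample size, the rank and the dimensions. They left open the dependence on the noise, on the size of the entries and on the sampling distribution. In this paper we determine this dependence, including for noise without a variance and for matrices without an entry bound.

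\subsection*{Problem setup}
The unknown matrix $A_0\in\R^{m_1\times m_2}$ has rank at most $r$, where $1\le r\le\min(m_1,m_2)$. The data follow the model
\begin{equation}\label{eq:model}
Y_i=\la X_i,A_0\ra+\xi_i,\qquad i=1,\dots,n.
\end{equation}
Each $X_i$ is a matrix with a single non-zero entry, equal to one, and we identify it with the position $w$ of that entry. The positions are drawn independently from an unknown distribution $P=(P_w)$. An adversary who sees everything may then overwrite at most $K$ of the responses $Y_i$. The usual model is $K=0$. We write $M=\max(m_1,m_2)$, $m=\min(m_1,m_2)$ and $d=m_1+m_2$.

\subsection*{The roles of the variance and the entry bound}
Let $l_\tau$ be the Huber loss, equal to $x^2/2$ for $|x|\le\tau$ and to $\tau|x|-\tau^2/2$ otherwise. The main theorem of \cite{LW24} concerns the estimator of \cite{YSZ24},
\begin{equation}\label{eq:huber}
\hat A_H\in\argmin_{\|A\|_\infty\le a}\Big\{\frac1n\sum_{i=1}^n l_\tau(Y_i-\la X_i,A\ra)+\lambda\|A\|_*\Big\},
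\end{equation}
where $\|\cdot\|_\infty$ is the largest absolute entry and $\|\cdot\|_*$ is the nuclear norm. Suppose that $\|A_0\|_\infty\le a$, that the noise variance is at most $\sigma^2$, and that $P_w\ge 1/(\mu m_1m_2)$. Under further conditions, recalled in Theorem \ref{thm:LW}, they prove
\begin{equation}\label{eq:old}
\frac{\|\hat A_H-A_0\|_F^2}{m_1m_2}\lesssim\frac{\mu^2\max(a^2,\sigma^2)\,rM}{n}.
\end{equation}
This bound is void if the variance is infinite, or if even one entry is very large. Both $a$ and $\sigma$ are needed for tuning.

Several works relax one of these assumptions. Without an entry bound, Srebro, Alon and Jaakkola \cite{SAJ04} obtain slow rates with logarithmic factors for bounded losses and arbitrary $P$. Kelner et al.\ \cite{KLLST23} efficiently complete most rows and columns of any low-rank matrix under uniform sampling. For infinite variance, Tajdini et al.\ \cite{TLSJ26} adapt to the moment exponent in linear regression, under a fourth moment condition on the design. Li and Neykov \cite{LN26} treat heavy-tailed low-rank trace regression with a Gaussian design. The optimal sample sizes recently found in \cite{Hariri26,Yan26} concern a different problem, the exact recovery of incoherent matrices without noise.

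\subsection*{Our contribution}
We measure the noise by a modulus $\omega(\eps)$, which is essentially the error of an average of $1/\eps$ noise variables. Put $\eps=\mu(rM+K)/n$.
\begin{itemize}
\item We replace the right-hand side of \eqref{eq:old} by $\omega(\eps)^2+a^2\eps$, for any centered noise. The estimator knows none of $\omega$, $a$, $\mu$ and $P$.
\item With no assumption on $P$ or on the size of the entries, the term $a^2\eps$ disappears once a set of entries of probability $O((rM+K)/n)$ is excluded.
\item We prove a matching lower bound for every modulus. We also show that the factor $\mu^2$ in \eqref{eq:old} cannot be improved for the estimator \eqref{eq:huber}.
\end{itemize}
These results are statistical. We do not know how to compute our estimator in polynomial time.

Section \ref{sec:main} states the results, Section \ref{sec:proofs} proves them, and Section \ref{sec:concl} lists what remains open.

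\section{Main Results}\label{sec:main}

The letters $C$ and $c$, and the constants hidden in $\lesssim$ and $\gtrsim$, are positive and universal from now on. Our only assumption on the noise is the following.

\begin{assumption}\label{as:noise}
The pairs $(X_i,\xi_i)$ are independent, the $\xi_i$ are integrable, and $\E[\xi_i|X_i]=0$.
\end{assumption}

Write $\E_w$ for expectation given $X_i=w$. For $\eps>0$, the \emph{modulus} of the noise is
\begin{equation}\label{eq:modulus}
\omega(\eps)=\max_{i,\;w:P_w>0}\ \inf_{u\ge0}\Big\{\big(\eps\,\E_w[\xi_i^2\ind(|\xi_i|\le u)]\big)^{1/2}+\E_w[|\xi_i|\ind(|\xi_i|>u)]\Big\}.
\end{equation}
Quantities of this type govern scalar mean estimation \cite{Klass80,DLSV23}. Call a function $\bar\omega\ge0$ \emph{regular} if $\bar\omega(\eps)$ is nondecreasing and $\bar\omega(\eps)/\sqrt\eps$ is nonincreasing. The modulus is regular, because regularity is preserved by infima and maxima.

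If the conditional variances are at most $\sigma^2$, then letting $u\to\infty$ gives $\omega(\eps)\le\sigma\sqrt\eps$. For $1<p\le2$, the choice $u=\sigma\eps^{-1/p}$ gives
\begin{equation}\label{eq:pmoment}
\E[|\xi_i|^p|X_i]\le\sigma^p\ \text{ for all }i\quad\Longrightarrow\quad\omega(\eps)\le2\sigma\eps^{1-1/p}.
\end{equation}

\subsection{Matrix completion with arbitrary centered noise}

Bounds in the Frobenius norm require that every entry can be sampled.

\begin{assumption}\label{as:sampling}
There is $\mu\ge1$ such that $P_w\ge1/(\mu m_1m_2)$ for all $w$.
\end{assumption}

\begin{theorem}\label{thm:frob}
Let Assumptions \ref{as:noise} and \ref{as:sampling} hold, and let $\|A_0\|_\infty\le a$. Let $k\ge rd+K$ be an integer and put $\eps=\mu k/n$.

\textbf{Part I.} There is an estimator $\hat A$, computed from the data and $k$ alone, such that with probability at least $1-e^{-k}\log_2(2n)$,
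\begin{equation}\label{eq:new}
\frac{\|\hat A-A_0\|_F^2}{m_1m_2}\le C\big(\omega(\eps)^2+a^2\eps\big).
\end{equation}

\textbf{Part II.} Suppose instead that $a$ and a positive regular function $\bar\omega\ge\omega$ are given. There is an estimator that does not use $k$ and that, for each $k\ge rd+K$, satisfies \eqref{eq:new} with $\bar\omega$ in place of $\omega$, with the same probability. If $\bar\omega(\eps)=\sigma\sqrt\eps$, the probability is at least $1-e^{-k}$.
\end{theorem}

For comparison, we recall the earlier result.

\begin{theorem}[Theorem 2.1 in \cite{LW24}]\label{thm:LW}
Let Assumptions \ref{as:noise} and \ref{as:sampling} hold with $K=0$, $\|A_0\|_\infty\le a$ and $\E[\xi_i^2|X_i]\le\sigma^2$. Let the row and column sums of $P$ be at most $L_2/m$, and let $\max_wP_w\le L_3/(m\log^3d)$. Assume one of the following:
\begin{itemize}
\item the noise is conditionally symmetric and $n\ge160m\log^4d$;
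\item $P$ is uniform, $n\ge160m\log^5d$ and $M\ge m\log^4d$.
\end{itemize}
Then, with $\lambda$ and $\tau$ tuned from $\sigma$ and $a$, the bound \eqref{eq:old} holds with probability at least $1-3/d$, with a constant depending on $L_2$ and $L_3$.
\end{theorem}

The two theorems differ as follows.
\begin{enumerate}
\item In the setting of Theorem \ref{thm:LW}, Part II uses the same inputs $\sigma$ and $a$. With $k=rd$ it gives the rate $\mu(\sigma^2+a^2)rM/n$, which is smaller by a factor $\mu$, and failure probability $e^{-rd}$. It needs no symmetry, no upper bound on $P$, and no condition on $n$ or $M/m$.

\item Under the moment condition in \eqref{eq:pmoment}, Part I gives the rate
\[
\sigma^2\Big(\frac{\mu(rM+K)}{n}\Big)^{2-2/p}+a^2\,\frac{\mu(rM+K)}{n}
\]
for all $p\in(1,2]$ at once. When $p<2$, the first term is sublinear in $\mu$. The usual route, which bounds the $P$-weighted error and then multiplies by $\mu$, cannot give this. A related effect was found by Amortila, Cao and Krishnamurthy \cite{ACK24} for misspecified regression over finite classes with bounded responses.

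\item Part I replaces the tuning parameters $a$, $\lambda$ and $\tau$ by one integer. Up to $rM$ arbitrary responses cost only a constant factor.

\item The program \eqref{eq:huber} is convex, whereas our estimators involve exhaustive search. In this respect Theorem \ref{thm:LW} remains stronger.
\end{enumerate}

\subsection{Matrix completion with unbounded entries}

Without an entry bound the Frobenius error cannot be controlled, since $A_0$ may consist of one huge unobserved entry. The next theorem shows that such failures can be confined to a small set. It makes no assumption on $P$, and none on $A_0$ other than its rank.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:noise} hold, and let $k\ge rd+K$ be an integer. With probability at least $1-e^{-k}\log_2(2n)$, the estimator of Theorem \ref{thm:frob}, Part I, has the following property. There is a set $\cE$ of positions with $P(\cE)\le Ck/n$ such that
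\begin{equation}\label{eq:main}
\sum_{w\notin\cE}Q_w(\hat A-A_0)_w^2\le C\,\omega\Big(\frac{\mu k}{n}\Big)^2
\end{equation}
simultaneously for all $\mu\ge1$ and all probability distributions $Q\le\mu P$. Moreover, $|\hat A-A_0|\le C\omega(1)$ outside $\cE$, and $\|\hat A\|_\infty\le2\|A_0\|_\infty+C\omega(1)$.
\end{theorem}

To read \eqref{eq:main}, let $Q$ be $P$ conditioned on a set $W$ of positions, so that $\mu=1/P(W)$. The accuracy on $W\setminus\cE$ is then that of an average of $nP(W)/k$ observations. This holds for every $W$ at once, and the size of the entries plays no role.

\subsection{Lower bounds}

Assume $M\ge2$ and, after transposing, $m_2=M$. Call the first $\lfloor M/2\rfloor$ columns \emph{light}. Let $P^\mu$ give probability $1/(\mu m_1m_2)$ to each light entry, and spread the remaining mass evenly over the other entries. Then $1/(\mu m_1m_2)\le P^\mu_w\le2/(m_1m_2)$. So $P^\mu$ also satisfies the upper bounds on $P$ in Theorem \ref{thm:LW}, with universal $L_2$ and $L_3$.

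\begin{theorem}\label{thm:lower}
Let $P=P^\mu$, let $\bar\omega$ be regular, and let $t\ge0$. Suppose that $\eps=\mu(rM+K+t)/n\le1$ and $n\le\mu m_1m_2$. For every estimator $\tilde A$ there are a matrix $A_0$ of rank at most $r$ with $\|A_0\|_\infty\le a$, a centered noise with $\omega\le\bar\omega$, and an adversary, such that
\[
\Pb\Big(\frac{\|\tilde A-A_0\|_F^2}{m_1m_2}\ge c\min\big\{a^2,\ \bar\omega(\eps)^2+a^2\eps\big\}\Big)\ge ce^{-t}.
\]
If $\bar\omega(x)=\sigma x^{1-1/p}$ with $1<p\le2$, the noise also satisfies $\E[|\xi_i|^p|X_i]\le\sigma^p$.
\end{theorem}

The zero matrix has error at most $a^2$. Hence Theorems \ref{thm:frob} and \ref{thm:lower} determine the minimax rate in this range of $n$ for every modulus. The factor $\log_2(2n)$ in the failure probability is harmless as long as $\log\log n\lesssim rd$.

The case $\bar\omega=0$ shows that the order $k/n$ of $P(\cE)$ is optimal as well. An estimator that is exact outside a smaller set would, after clipping to $[-a,a]$, violate the lower bound.

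The last result explains why a different estimator is needed.

\begin{theorem}\label{thm:huber}
There is a universal $\mu_0$ with the following property. Let $m_1=m_2=m$ be even, $a=1$, $K=0$ and $P=P^\mu$, where $\mu\ge\mu_0$ and $\mu m^{3/2}\le n\le m^2$. For all deterministic $\lambda\ge0$ and $\tau\in(0,\infty]$, there are $A_0$ of rank at most one with $\|A_0\|_\infty\le1$, and a symmetric noise with $|\xi_i|\le1$, such that
\[
\E\|\hat A_H-A_0\|_F^2/m^2\ge c\mu^2m/n.
\]
\end{theorem}

\section{Proofs}\label{sec:proofs}

The analysis in \cite{Klopp14,YSZ24,LW24} combines a spectral norm bound with restricted strong convexity. The first step uses the variance and the second uses the entry bound, so neither is available here. We proceed in three steps instead.
\begin{itemize}
\item[(1)] \emph{Few test vectors suffice.} We test residuals by trimmed sums along finitely many directions, in the spirit of robust mean estimation \cite{LM21}. Small differences between candidates are ignored, as in \cite{ACK24}. The main point is that $e^{O(k)}$ directions are enough, for any design and with no bound on the entries (Lemma \ref{lem:net}).

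\item[(2)] \emph{The sample controls the population.} We compare the sampled and the true distributions of the entries of every low-rank matrix, with no logarithmic loss (Lemma \ref{lem:transfer}).

\item[(3)] \emph{Estimators for different tails can be merged.} We add clipped differences along a geometric sequence of tolerances.
\end{itemize}
Steps (1) and (2) apply the classical maximal determinant argument of Auerbach and Fekete to polynomials of high degree. Barvinok \cite{Barvinok14} used tensor powers in a similar way to approximate convex bodies, and R\'onyai, Babai and Ganapathy \cite{RBG01} used products of coordinates to count zero patterns. The geometric sequence in Step (3) is borrowed from real interpolation \cite{BK91}.

\subsection{Construction of the estimator}\label{sec:construction}

Let $R=Lk$ and $\rho=R/n$, where $L$ is a sufficiently large universal integer. Put $s=\lfloor k/d\rfloor\ge r$. Let $\cM$ and $\cD$ be the sets of matrices of rank at most $s$ and $2s$, respectively.

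For a matrix $B$, write $B(X)=(\la X_i,B\ra)_{i\le n}$, $\|B\|_P^2=\sum_wP_wB_w^2$ and $P(|B|>v)=P\{w:|B_w|>v\}$. The map $\phi_u(x)=\max(-u,\min(x,u))$ acts entrywise, $\phi=\phi_1$, and $\circ$ is the entrywise product.

Let $j_0$ be the least nonnegative integer with $4^{j_0}\ge n/R$. Then $j_0+1\le\log_2(2n)$. For $0\le j\le j_0$, define
\[
\cH_j=\{h\in[-1,1]^n:\|h\|_2^2\le R,\ \|h\|_1\le2^jR\},\qquad g_j(y)=\max_{h\in\cH_j}\la h,\phi(y)\ra .
\]
The following lemma is proved in Section \ref{sec:poly}.

\begin{lemma}\label{lem:net}
For any positions $X_1,\dots,X_n$ and any $j$, there is a nonempty set $\cN_j\subset\cH_j$ with $|\cN_j|\le e^{R/200}$ such that the following holds. If $y=\Delta(X)$ with $\Delta\in\cD$, and $g_j(y)=R/2$, then $\la h,\phi(y)\ra\ge R/10$ for some $h\in\cN_j$.
\end{lemma}

Fix such sets, depending only on the positions. For $y\in\R^n$, let $|y|_{\rm trim}$ be the least $v\ge0$ for which some set $J$ of at most $R/40$ indices satisfies
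\begin{equation}\label{eq:trim}
|y_i|\le v\ \text{ for }i\notin J,\qquad\Big|\sum_{i\notin J}y_i\Big|\le vR/40 .
\end{equation}
The score of a matrix $A$ at scale $j$ is
\[
S_j(A)=\max_{h\in\cN_j}|h\circ(Y-A(X))|_{\rm trim}.
\]
Call $A\in\cM$ \emph{$(v,\delta)$-admissible} if $S_j(A)\le\max(v,2^j\delta)$ for all $0\le j\le j_0$.

Fix a tolerance $\vartheta>0$. A \emph{grid pair} is a pair $(v,2^{-j}v)$ with $v\in\{\vartheta,2\vartheta,4\vartheta,\dots\}$ and $0\le j\le j_0$. The coordinatewise maximum of two grid pairs is a grid pair. A grid pair is \emph{feasible} if some matrix is admissible for it. Feasible pairs exist, and each of them lies above a minimal one in the coordinatewise order.

Minimal pairs are incomparable, so they can be listed as $(v_1,\delta_1),\dots,(v_q,\delta_q)$ with
\begin{equation}\label{eq:geom}
v_{l+1}\ge2v_l,\qquad\delta_{l+1}\le\delta_l/2 .
\end{equation}
The list is finite because $v_l/\delta_l\le2^{j_0}$. Choose a $(v_l,\delta_l)$-admissible matrix $B_l$ for each $l$. Let $\alpha$ be the $(R+1)$-th largest absolute coordinate of $B_1(X)$, with $\alpha=0$ if $n\le R$. Set
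\begin{equation}\label{eq:estimator}
\hat A_\vartheta=\phi_{2\alpha}(B_1)+\sum_{l=1}^{q-1}\phi_{46\delta_l}(B_{l+1}-B_l).
\end{equation}

The tolerance is there only because the scores need not attain their infima. We define $\hat A$ as the lexicographically least limit point of $\hat A_1,\hat A_{1/2},\hat A_{1/3},\dots$, and as $0$ if this sequence is unbounded. Admissibility is a semialgebraic condition on $(Y,A)$, so all choices can be made measurably.

\subsection{Proof of Theorem \ref{thm:main}}

Put $V_j=2^j\omega(4^{-j})$. By regularity, $V_j$ is nondecreasing and $2^{-j}V_j$ is nonincreasing in $j$. We use three lemmas.

\begin{lemma}\label{lem:noise}
For each $j$, we have $S_j(A_0)\le2000V_j$ with probability at least $1-3e^{-R/200}$.
\end{lemma}

\begin{lemma}\label{lem:ident}
Let $v>0$, and let $A,A'\in\cM$ satisfy $S_j(A)\le v$ and $S_j(A')\le v$. Put $u=23v$ and $\Delta_i=\la X_i,A-A'\ra$. Then
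\[
\sum_{i=1}^n\min(\Delta_i^2,u^2)\,\ind(|\Delta_i|>2^{-j}u)\le u^2R/2 .
\]
\end{lemma}

\begin{lemma}\label{lem:transfer}
With probability at least $1-e^{-R/200}$, for all $\Delta\in\cD$ and all $v\ge0$,
\[
nP(|\Delta|>2v)\le32\big(\#\{i:|\la X_i,\Delta\ra|>v\}+R\big).
\]
\end{lemma}

The last two lemmas combine as follows. Take $A,A',v,u$ as in Lemma \ref{lem:ident}, and put $\delta=2^{-j}v$ and $\Delta=A-A'$. On the event of Lemma \ref{lem:transfer},
\begin{align*}
\sum_wP_w\min(\Delta_w^2/4,u^2)\ind(|\Delta_w|>46\delta)
&=\int_0^u2x\,P\big(|\Delta|>2\max(x,2^{-j}u)\big)\,dx\\
&\le\frac{32}{n}\Big(\frac{u^2R}{2}+u^2R\Big).
\end{align*}
Therefore the set $G=\{|\Delta|>46v\}$ and the matrix $F=|\Delta|\,\ind(46\delta<|\Delta|\le46v)$ satisfy
\begin{equation}\label{eq:FG}
P(G)\le C\rho,\qquad\|F\|_P\le Cv\sqrt\rho,\qquad(|\Delta|-46\delta)_+\le F\ \text{ outside }G.
\end{equation}
In particular, \eqref{eq:FG} applies to any two matrices that are admissible for the same grid pair $(v,\delta)$.

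\begin{proof}[Proof of Theorem \ref{thm:main}]
Work on the event where Lemma \ref{lem:transfer} holds and Lemma \ref{lem:noise} holds for all $j\le j_0$. This event does not depend on $\vartheta$. For large $L$ its probability is at least $1-e^{-k}\log_2(2n)$.

Let $v^{(j)}$ be the least element of $\{\vartheta,2\vartheta,4\vartheta,\dots\}$ that is at least $2000V_j$. Then $v^{(j)}\le4000V_j+\vartheta$. Since $V_{j'}\le\max(1,2^{j'-j})V_j$ for all $j'$, the matrix $A_0$ is $(v^{(j)},2^{-j}v^{(j)})$-admissible for every $j$. In particular, $\delta_1\le v_1\le v^{(0)}$.

\emph{Step 1: the exceptional set.} Both $B_1$ and $A_0$ are $(v^{(0)},v^{(0)})$-admissible. Let
\[
\cE=\{|B_1-A_0|>46v^{(0)}\}\cup\{|B_1|>2\alpha\}.
\]
Then $P(\cE)\le C\rho$, by \eqref{eq:FG} for the first set and by Lemma \ref{lem:transfer} for the second. By \eqref{eq:geom}, the entries of the sum in \eqref{eq:estimator} are at most $92\delta_1$ in absolute value. Hence, outside $\cE$,
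\begin{equation}\label{eq:crude}
|\hat A_\vartheta-A_0|\le92\delta_1+|B_1-A_0|\le138v^{(0)}.
\end{equation}
By Lemma \ref{lem:ident} with $j=0$, at most $R/2$ indices have $|\la X_i,B_1-A_0\ra|>23v^{(0)}$. So $\alpha\le\|A_0\|_\infty+23v^{(0)}$, and
\begin{equation}\label{eq:sup}
\|\hat A_\vartheta\|_\infty\le2\|A_0\|_\infty+138v^{(0)}.
\end{equation}

\emph{Step 2: the error at a given scale.} Fix $j$ and put $(v,\delta)=(v^{(j)},2^{-j}v^{(j)})$. Choose $l$ with $v_l\le v$ and $\delta_l\le\delta$. We apply \eqref{eq:FG} to the following differences:
\begin{itemize}
\item $D_i=B_{i+1}-B_i$ for $i<l$, with the pair $(v_{i+1},\delta_i)$, giving $G_i$ and $F_i$;
\item $B_l-A_0$, with the pair $(v,\delta)$, giving $G'$ and $F'$;
\item $B_1-A_0$, with the pair $(v,\max(\delta,\delta_1))$, giving $G''\subset\cE$ and $F''$.
\end{itemize}
Consider a position outside $\cE$. There,
\[
\hat A_\vartheta-A_0=(B_l-A_0)-\sum_{i<l}\big(D_i-\phi_{46\delta_i}(D_i)\big)+\sum_{i\ge l}\phi_{46\delta_i}(B_{i+1}-B_i).
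\]
If the position lies in none of $G',G_1,\dots,G_{l-1}$, this identity bounds the error by $138\delta+F'+\sum_{i<l}F_i$. If it lies in some $G_i$, the first inequality of \eqref{eq:crude} bounds the error by $138v_1+46\delta+F''$. If it lies in $G'$, the error is at most $138v$ by \eqref{eq:crude}.

In all cases $|\hat A_\vartheta-A_0|\le138\delta+F^*$ outside $\cE$, where
\[
F^*=F'+F''+138v\ind_{G'}+\sum_{i<l}\big(F_i+138v_1\ind_{G_i}\big).
\]
By \eqref{eq:FG}, the inequality $v_1\le v_{i+1}$ and \eqref{eq:geom},
\[
\|F^*\|_P\lesssim\sqrt\rho\,\Big(v+\sum_{i<l}v_{i+1}\Big)\lesssim v\sqrt\rho .
\]
Thus every probability distribution $Q\le\mu P$ satisfies
\begin{equation}\label{eq:scale}
\sum_{w\notin\cE}Q_w(\hat A_\vartheta-A_0)_w^2\lesssim(4^{-j}+\mu\rho)(V_j+\vartheta)^2 .
\end{equation}

\emph{Step 3: the choice of scale.} If $\mu\rho\le1$, take the largest $j$ with $4^{-j}\ge\mu\rho$. Then $j\le j_0$ and $4^{-j}<4\mu\rho$, so the left-hand side of \eqref{eq:scale} is at most $C(\omega(\mu\rho)+\vartheta)^2$. If $\mu\rho>1$, the same bound follows from \eqref{eq:crude}. By regularity, $\omega(\mu\rho)\le\sqrt L\,\omega(\mu k/n)$.

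The sequence defining $\hat A$ is bounded by \eqref{eq:sup}. Pass to a subsequence that converges to $\hat A$ and along which $\cE$ is constant. All the bounds carry over to the limit with $\vartheta=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
Condition on the positions. If $V_j=0$, the noise vanishes, and \eqref{eq:trim} holds with $v=0$ and $J$ the set of corrupted indices. Otherwise, by \eqref{eq:modulus}, there are $u_i$ with
\[
\big(\E\xi_i^2\ind(|\xi_i|\le u_i)\big)^{1/2}+2^j\,\E|\xi_i|\ind(|\xi_i|>u_i)\le2V_j .
\]
Fix $h\in\cN_j$. Put $y_i=h_i\xi_i/(2000V_j)$ and $\psi(x)=\min(x^2,|x|)$. Then
\[
\sum_i\E\psi(y_i)\le\frac{\|h\|_2^2}{10^6}+\frac{2^{-j}\|h\|_1}{10^3}\le\frac R{900}.
\]
Let $\tilde y_i=y_i\ind(|y_i|\le1)$. We have $e^{\ind(|y_i|>1)}\le1+2\psi(y_i)$ and $e^{\pm\tilde y_i}\le1\pm y_i+\psi(y_i)$, while $\E y_i=0$. Chernoff's bound shows that
\[
\#\{i:|y_i|>1\}\le R/80\qquad\text{and}\qquad\Big|\sum_i\tilde y_i\Big|\le R/80,
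\]
except with probability $3e^{2R/900-R/80}\le3e^{-R/100}$.

Let $J$ consist of the corrupted indices and those with $|y_i|>1$. Since $K\le R/80$, this set verifies \eqref{eq:trim} for the vector $h\circ(Y-A_0(X))$ with $v=2000V_j$. A union bound over $\cN_j$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ident}]
Let $\Delta=A-A'$. We first show that $g_j(\Delta(X)/u)<R/2$. If not, continuity gives $u'\ge u$ such that $y=\Delta(X)/u'$ has $g_j(y)=R/2$.

The set $\Lambda=\{i:|y_i|\ge1\}$ then has at most $R/2$ elements. Indeed, the vector equal to $\sign(y_i)$ on $\min(|\Lambda|,R)$ of them, and to zero elsewhere, belongs to $\cH_j$.

Take $h\in\cN_j$ from Lemma \ref{lem:net}. Put $z=Y-A(X)$ and $z'=Y-A'(X)$, so that $z'-z=u'y$. Let $J$ and $J'$ verify \eqref{eq:trim} at level $v$ for $h\circ z$ and $h\circ z'$. Set $I=J\cup J'\cup\{i\in\Lambda:h_iy_i<0\}$. Outside $I$ we have $h_iy_i\ge h_i\phi(y_i)$, and therefore
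\[
\sum_{i\notin I}h_iy_i\ge\la h,\phi(y)\ra-|J\cup J'|\ge R/20 .
\]
On the other hand,
\[
\Big|\sum_{i\notin I}h_iz_i\Big|\le vR/40+v|I\setminus J|\le11vR/20,
\]
and likewise for $z'$. Hence $u'\le22v$, a contradiction.

Now let $y=\Delta(X)/u$, $b_i=\phi(y_i)\ind(|y_i|>2^{-j})$ and $Z=\|b\|_2^2$. We must show $Z\le R/2$, so assume $Z>0$. Since $\|b\|_1\le2^jZ$, the vector $\min(1,R/Z)\,b$ belongs to $\cH_j$. Thus $\min(Z,R)\le g_j(y)<R/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:frob}}

\textbf{Part I.} Apply Theorem \ref{thm:main} with $Q$ uniform. Then $Q(\cE)\le\min(1,C\eps)$, and the error on $\cE$ is at most $3a+C\omega(1)$. By regularity, $\min(1,\eps)\,\omega(1)^2\le\omega(\eps)^2$. This gives \eqref{eq:new}.

\medskip\noindent\textbf{Part II.} For each integer $k\ge d$, write $\cM^k$, $S_j^k$ and $j_0^k$ for the objects of Section \ref{sec:construction}. Call $A$ \emph{$k$-consistent} if $A\in\cM^k$ and
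\[
S_j^{k'}(A)\le2000\cdot2^j\bar\omega(4^{-j})\qquad\text{for all }k'\ge k\text{ and }j\le j_0^{k'}.
\]
The scores vanish once $Lk'/40\ge n$, so there is a least $k$ for which a $k$-consistent matrix $A$ exists. The estimator is $\phi_a(A)$.

Fix $k\ge rd+K$, and sum the failure probabilities in Lemma \ref{lem:noise} over $k'\ge k$ and $j$. With probability at least $1-e^{-k}\log_2(2n)$, the matrix $A_0$ is $k$-consistent and Lemma \ref{lem:transfer} holds. By minimality, $A$ is then $k$-consistent too.

Apply \eqref{eq:FG} to $A-A_0$ with $v=2000\cdot2^j\bar\omega(4^{-j})$. Clipping does not increase the error, and it bounds the error by $2a$ on $G$. Hence, for every $j\le j_0$,
\[
\frac{\|\phi_a(A)-A_0\|_F^2}{m_1m_2}\lesssim(1+4^j\mu\rho)\,\bar\omega(4^{-j})^2+a^2\mu\rho .
\]
If $\mu\rho\le1$, choose $j$ as in Step 3 above. Otherwise the trivial bound $4a^2$ suffices.

When $\bar\omega(\eps)=\sigma\sqrt\eps$, the choice $j=j_0$ works for every $\mu$, because $4^{-j_0}\le\rho$. In that case we impose consistency only at $j=j_0^{k'}$. No union bound over $j$ is then needed.\qed

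\subsection{Proof of Theorem \ref{thm:lower}}

We use a two-point response law, as in scalar mean estimation \cite{DLLO16}. A noise-free term due to missing entries also appears in the lower bounds of \cite{MD19}.

Put $N=m_1m_2$. Our matrices take the values $0$ and $\theta\le a$. A zero entry always gives the response $0$. An entry equal to $\theta$ gives the response $\theta/\beta$ with probability $\beta$, and $0$ otherwise. We use two versions:
\[
\text{(i)}\ \ \beta=1,\ \theta=a;\qquad\qquad\text{(ii)}\ \ \eps/3\le\beta\le1,\ \theta=\min\{a,\bar\omega(\beta)/2\}.
\]
In version (i) there is no noise. In version (ii), $\E|\xi|\le2\theta$ and $\E\xi^2\le\theta^2/\beta$ at each entry. By regularity,
\[
\omega(x)\le\bar\omega(\beta)\min(1,\sqrt{x/\beta})\le\bar\omega(x)\quad\text{for all }x>0 .
\]
Also $\E|\xi|^p\le2\theta^p\beta^{1-p}$, which is at most $\sigma^p$ when $\bar\omega(x)=\sigma x^{1-1/p}$.

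It suffices to force a normalized squared error $ca^2\eps$ in version (i) and $c\theta^2$ in version (ii), each with probability $ce^{-t}$. We use the inequality $(1-x)^n\ge4^{-nx}$ for $0\le x\le1/2$. Put $\kappa=K+t$.

\emph{Case 1: $\kappa<2rM$.} Take $r$ disjoint groups of $b$ rows. In version (i) let $b=\lfloor\mu N/n\rfloor$. In version (ii) let $b=\lfloor m/r\rfloor$ and $\beta=\mu rM/n$. In both, $1\le b\le m/r$ and $n\beta b\le\mu N$.

A \emph{cell} is the intersection of a group with a light column. Let $A_0$ equal $0$ or $\theta$ on each cell according to independent fair coins, and $0$ elsewhere. Its rank is at most $r$.

Fix all cells but one. If that cell equals $\theta$, it gives no non-zero response with probability $(1-\beta b/(\mu N))^n\ge1/4$. Restricted to this event, the law of the data is dominated by their law when the cell equals $0$. So any guess of the value of a cell is wrong with probability at least $1/8$. It follows that, with probability at least $1/16$, a fraction at least $1/16$ of the guesses is wrong.

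Guess each cell by rounding the average of $\tilde A$ over it to $\{0,\theta\}$. A wrong guess contributes at least $b\theta^2/4$ to $\|\tilde A-A_0\|_F^2$. The normalized error is therefore at least $c\theta^2rb/m$. This is the required bound in both versions.

\emph{Case 2: $\kappa\ge2rM$.} Compare $A_0=0$ with $A_0=\theta\ind_W$, where $W$ is a rectangle of light entries. In version (i), the number $x=\mu N\kappa/(4n)$ lies in $[1,N/4]$, and we choose $W$ with $x/2\le|W|\le x$. In version (ii), $W$ is the set of all light entries and $\beta=\mu\kappa/(2n)$.

In both versions the number of non-zero responses is binomial with mean at most $\kappa/4$. If $K\ge t$, it is at most $K$ with probability at least $1/2$, and the adversary then sets these responses to zero. If $K<t$, it is zero with probability at least $4^{-\kappa/4}\ge e^{-t}$.

So the two laws of the data have a common part of mass at least $e^{-t}/2$. Under one of them, $\|\tilde A-A_0\|_F^2\ge\theta^2|W|/4$ with probability at least $e^{-t}/4$. This is again the required bound.\qed

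\subsection{Proof of Theorem \ref{thm:huber}}

Divide the objective in \eqref{eq:huber} by $\tau'=\min(\tau,1)$, and call the result $\Phi$. Put $\lambda'=\lambda/\tau'$ and $f=\phi_\tau/\tau'$. The function $f$ is nondecreasing and fixes $0$ and $\pm1$. For $\xi=\pm1$ we have $l_\tau(\xi)/\tau'\ge1/2$ and $|f(\xi-x)-f(\xi)|\le4|x|$. Let $\Gamma=\frac1n\sum_i\xi_iX_i$, and note that $\mu^2m/n\le n/m^2\le1$.

\emph{Case 1: $\lambda'\le1/(64\sqrt{nm})$.} Take $A_0=0$ and Rademacher noise. Let $B$ equal the response at the $n_1$ positions sampled exactly once, and $0$ elsewhere. Then $\|B\|_*\le\sqrt{mn}$ and $\E n_1\ge n(1-2/m^2)^{m^2}\ge n/16$. By convexity of the loss,
\[
-\|\Gamma\|_F\|\hat A_H\|_F\le\Phi(\hat A_H)-\Phi(0)\le\Phi(B)-\Phi(0)\le-\frac{n_1}{2n}+\frac1{64}.
\]
Since $\E\|\Gamma\|_F^2=1/n$, the Cauchy--Schwarz inequality gives $\E\|\hat A_H\|_F^2\ge n/64^2$. This suffices.

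\emph{Case 2: $\lambda'>1/(64\sqrt{nm})$.} On the light columns let $A_0=1/2$ and let the noise be Rademacher. Elsewhere let both be zero. Put $\Delta=\hat A_H-A_0$ and $\Delta_i=\la X_i,\Delta\ra$.

The function $x\mapsto\Phi(x\hat A_H)$ on $[0,1]$ is minimal at $x=1$. Differentiating it and using the properties of $f$, we get
\begin{equation}\label{eq:kkt}
\lambda'\|\hat A_H\|_*\le\frac1n\sum_if(\xi_i-\Delta_i)\la X_i,\hat A_H\ra\le\|\Gamma\|\,\|\hat A_H\|_*+\frac2n\sum_{i:\,X_i\text{ light}}|\Delta_i|,
\end{equation}
where $\|\cdot\|$ is the spectral norm.

For a fixed $\Delta$, the mean of $\frac1n\sum_{\rm light}|\Delta_i|$ is at most $\|\Delta\|_F/(\mu m)$. Let $\Omega$ be the largest deviation from this mean over $\|\Delta\|_*\le1$. Symmetrization and contraction give $\E\Omega\le4\E\|\Gamma\|$.

By Lemma 3.9(3) of \cite{LW24}, a Rademacher sum of $n'\ge m\log^4(2m)$ uniformly sampled light positions has expected spectral norm at most $C\sqrt{n'/m}$. This expectation is nondecreasing in $n'$. We condition on the number of light samples and use $n/\mu\ge m^{3/2}$ to obtain $\E\|\Gamma\|\le C/\sqrt{\mu nm}$.

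For large $\mu_0$ we thus have $\|\Gamma\|+6\Omega\le\lambda'/2$ with probability at least $1/2$. Work on this event. If $\|\Delta\|_F>\|A_0\|_F/2$, the normalized error is at least a constant. Otherwise $\|\hat A_H\|_*\ge\|A_0\|_*/2\ge cm$ and $\|\Delta\|_*\le3\|\hat A_H\|_*$. Then \eqref{eq:kkt} gives
\[
\frac{\lambda'}2\|\hat A_H\|_*\le\frac{2\|\Delta\|_F}{\mu m},
\]
and hence $\|\Delta\|_F^2/m^2\ge c\mu^2m/n$.\qed

\subsection{Small families of test vectors}\label{sec:poly}

Every $\Delta\in\cD$ can be written as $UV^T$, where $U$ and $V$ together have $2sd\le2k$ entries. The polynomials of degree at most $T$ in the entries of $\Delta$ therefore span a space of functions on $\cD$ of dimension at most
\begin{equation}\label{eq:dim}
\binom{2T+2k}{2k}\le\Big(\frac{2eT}{k}\Big)^{2k}\le e^{T/2000}\qquad\text{for }T\ge R,
\end{equation}
provided that $L$ is large.

\begin{lemma}\label{lem:auerbach}
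Let $T\ge R$, and let $\mathcal F$ be a nonempty compact family of polynomials of degree at most $T$ in the entries of $\Delta$. There is $\mathcal F_0\subset\mathcal F$ with $|\mathcal F_0|\le e^{T/2000}$ such that
\[
\max_{f\in\mathcal F}|f(\Delta)|\le e^{T/2000}\max_{f\in\mathcal F_0}|f(\Delta)|\qquad\text{for all }\Delta\in\cD .
\]
\end{lemma}

\begin{proof}
View the members of $\mathcal F$ as functions on $\cD$. We may assume that they do not all vanish. Among the bases of their span that consist of members of $\mathcal F$, let $\mathcal F_0$ have the largest absolute determinant with respect to a fixed basis. By Cramer's rule, every $f\in\mathcal F$ is a linear combination of $\mathcal F_0$ with coefficients in $[-1,1]$. Now use \eqref{eq:dim}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:net}]
For $h\in\cH_j$, let $p_h(y)=\prod_{i=1}^n(1+h_iy_i)$, and let $\bar p_h$ be the sum of its terms of degree at most $3R$. Apply Lemma \ref{lem:auerbach} to the family $\Delta\mapsto\bar p_h(\Delta(X))$. This selects a set $\cH^0\subset\cH_j$ of at most $e^{3R/2000}$ vectors.

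\emph{Step 1: a vector with a large product.} Let $y=\Delta(X)$ satisfy $g_j(y)=R/2$, and let $\Lambda=\{i:|y_i|\ge1\}$. As in the proof of Lemma \ref{lem:ident}, testing against signs shows that $|\Lambda|\le R/2$. Let $h^*$ attain $g_j(y)$, with $h_i^*y_i\ge0$ for all $i$. Put
\[
\gamma=\sum_{i\notin\Lambda}h_i^*y_i,\qquad\Pi=\prod_{i\in\Lambda}(1+|y_i|).
\]
Then $\gamma+|\Lambda|\ge R/2$.

Let $h'$ equal $\sign(y)$ on $\Lambda$ and $h^*/2$ elsewhere. Then $h'\in\cH_j$. Since $\log(1+x)\ge x/2$ on $[0,1]$, we have $p_{h'}(y)\ge\Pi e^{\gamma/4}$.

\emph{Step 2: passing to $\cH^0$.} Every $h\in\cH_j$ satisfies $\sum_{i\notin\Lambda}|h_iy_i|\le g_j(y)=R/2$, because $\cH_j$ is invariant under changes of sign. Hence
\[
|p_h(y)-\bar p_h(y)|\le e^{-3R}\prod_i(1+e|h_iy_i|)\le e^{-3R+eR/2+|\Lambda|}\,\Pi\le e^{-R}\,\Pi .
\]
We use this bound for $h'$ and for the members of $\cH^0$. It shows that some $h\in\cH^0$ has
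\begin{equation}\label{eq:large}
|p_h(y)|\ge\big(e^{-3R/2000}(1-e^{-R})-e^{-R}\big)\Pi e^{\gamma/4}\ge\Pi e^{\gamma/4-R/40}.
\end{equation}
For $i\notin\Lambda$ we have $0\le1+h_iy_i\le e^{h_iy_i}$. For $i\in\Lambda$,
\[
\frac{|1+h_iy_i|}{1+|y_i|}\le1-(1-|h_i|)\frac{|y_i|}{1+|y_i|}\le e^{-(1-|h_i|)/2}.
\]
Insert these bounds in \eqref{eq:large}. The factor $\Pi$, which carries the unbounded entries, cancels. We are left with
\begin{equation}\label{eq:gain}
\sum_{i\notin\Lambda}h_iy_i+\frac12\sum_{i\in\Lambda}|h_i|\ge\frac\gamma4+\frac{|\Lambda|}2-\frac R{40}.
\end{equation}

\emph{Step 3: correcting signs.} The set $I=\{i:|h_i|\ge1/6\}$ has at most $36R$ elements. Let $\tilde h_i=|h_i|\sign(y_i)$ for $i\in I\cap\Lambda$, and $\tilde h_i=h_i$ otherwise. Then $\tilde h\in\cH_j$, and $\tilde h_i\phi(y_i)\ge|h_i|/2-1/4$ for every $i\in\Lambda$. By \eqref{eq:gain},
\[
\la\tilde h,\phi(y)\ra\ge\frac{\gamma+|\Lambda|}4-\frac R{40}\ge\frac R{10}.
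\]

It remains to count the vectors $\tilde h$. We use Warren's theorem \cite{Warren68} in the form given in \cite{GJ95}: if $\nu\ge l$, then $\nu$ real polynomials of degree at most $D$ in $l$ variables take at most $(8eD\nu/l)^l$ sign patterns in $\{-1,0,1\}^\nu$.

For a given $h$, the vector $\tilde h$ is determined by the signs of $y_i\pm1$ for $i\in I$. These are at most $72R$ polynomials of degree two in at most $2k$ variables. For large $L$ they have at most $(576eL)^{2k}\le e^{R/400}$ sign patterns.

Let $\cN_j$ collect the vectors $\tilde h$ over all $h\in\cH^0$ and all $y=\Delta(X)$ with $\Delta\in\cD$. Its size is at most $e^{3R/2000+R/400}\le e^{R/200}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:transfer}]
For $T\in\{8R,16R,32R,\dots\}$, let $\Omega_T$ be the event that some $\Delta\in\cD$ and $v\ge0$ satisfy
\begin{equation}\label{eq:bad}
nP(|\Delta|>2v)\ge2T,\qquad\#\{i:|\la X_i,\Delta\ra|>v\}<T/8 .
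\end{equation}
If the conclusion of the lemma fails, then \eqref{eq:bad} holds for the least $T$ that satisfies its second inequality. It is therefore enough to prove $\Pb(\Omega_T)\le2e^{-T/16}$ and to sum over $T$. We may assume $2T\le n$.

Draw $2n$ independent positions $X'_1,\dots,X'_{2n}$ from $P$. Apply Lemma \ref{lem:auerbach} to the products $\prod_{i\in I}\la X'_i,\Delta\ra$ with $|I|=T$. This gives a family $\mathcal I$ of at most $e^{T/2000}$ index sets. Then toss $n$ fair coins to decide, for each $i\le n$, which of $X'_i$ and $X'_{n+i}$ belongs to the sample. The other positions form an independent ghost sample.

Suppose that the sample lies in $\Omega_T$, with witnesses $\Delta$ and $v$. Put $y_i=|\la X_i',\Delta\ra|$. By Chebyshev's inequality, with conditional probability at least $1/2$, at least $T$ ghost indices have $y_i>2v$.

In that case the $T$ largest of the $y_i$ all exceed $2v$. For some $I\in\mathcal I$, the product $\prod_{i\in I}y_i$ is at least $e^{-T/2000}$ times their product. Compare the two products term by term, in decreasing order. No ratio exceeds $1$, and each $i\in I$ with $y_i\le v$ gives a ratio below $1/2$. So at most $T/8$ indices in $I$ have $y_i\le v$. By \eqref{eq:bad}, fewer than $T/4$ indices of $I$ belong to the sample.

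The family $\mathcal I$ does not depend on the coins. For a fixed $I$, the number of its indices in the sample has mean $T/2$. It is a constant plus a sum of at most $T$ independent Bernoulli variables. By Hoeffding's inequality it is below $T/4$ with probability at most $e^{-T/8}$. Hence $\Pb(\Omega_T)\le2e^{T/2000-T/8}\le2e^{-T/16}$.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have shown that low rank alone suffices for sharp matrix completion. Outside a set of probability $O((rM+K)/n)$, the error is governed by the modulus of the noise, whatever its tails and whatever the sampling distribution. An entry bound serves only to limit the damage on that set. When such a bound holds, the resulting Frobenius rate $\omega(\eps)^2+a^2\eps$, with $\eps=\mu(rM+K)/n$, is optimal in the range of Theorem \ref{thm:lower}.

Three questions remain. The first is how much of this rate can be attained in polynomial time. The second is whether one can adapt to the rank and to the modulus at the same time, since Theorem \ref{thm:frob} needs a bound on one of the two. The third concerns $n>\mu m_1m_2$, where our upper bounds still hold but the term $a^2\eps$ need not be sharp.

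\begin{thebibliography}{99}\small
\bibitem{ACK24} P. Amortila, T. Cao and A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216, 2024.
\bibitem{Barvinok14} A. Barvinok. Thrifty approximations of convex bodies by polytopes. \emph{Int. Math. Res. Not.}, 2014.
\bibitem{BK91} Yu. A. Brudnyi and N. Ya. Krugljak. \emph{Interpolation Functors and Interpolation Spaces}, Vol. I. North-Holland, 1991.
\bibitem{DLSV23} T. Dang, J. C. H. Lee, M. Song and P. Valiant. Optimality in mean estimation: beyond worst-case, beyond sub-Gaussian, and beyond $1+\alpha$ moments. \emph{NeurIPS}, 2023.
\bibitem{DLLO16} L. Devroye, M. Lerasle, G. Lugosi and R. I. Oliveira. Sub-Gaussian mean estimators. \emph{Ann. Statist.} 44, 2016.
\bibitem{GJ95} P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18, 1995.
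\bibitem{Hariri26} E. Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.
\bibitem{KLLST23} J. Kelner, J. Li, A. Liu, A. Sidford and K. Tian. Matrix completion in almost-verification time. \emph{FOCS}, 2023.
\bibitem{Klass80} M. J. Klass. Precision bounds for the relative error in the approximation of $E|S_n|$ and extensions. \emph{Ann. Probab.} 8, 1980.
\bibitem{Klopp14} O. Klopp. Noisy low-rank matrix completion with general sampling distribution. \emph{Bernoulli} 20, 2014.
\bibitem{KLT17} O. Klopp, K. Lounici and A. B. Tsybakov. Robust matrix completion. \emph{Probab. Theory Related Fields} 169, 2017.
\bibitem{KLT11} V. Koltchinskii, K. Lounici and A. B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. \emph{Ann. Statist.} 39, 2011.
\bibitem{LN26} Y. Li and M. Neykov. Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744, 2026.
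\bibitem{LW24} D. Liu and H. Weng. Sharp bounds for multiple models in matrix completion. arXiv:2411.13199, 2024.
\bibitem{LM21} G. Lugosi and S. Mendelson. Robust multivariate mean estimation: the optimality of trimmed mean. \emph{Ann. Statist.} 49, 2021.
\bibitem{MD19} A. D. McRae and M. A. Davenport. Low-rank matrix completion and denoising under Poisson noise. arXiv:1907.05325, 2019.
\bibitem{Minsker18} S. Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. \emph{Ann. Statist.} 46, 2018.
\bibitem{NW12} S. Negahban and M. J. Wainwright. Restricted strong convexity and weighted matrix completion: optimal bounds with noise. \emph{J. Mach. Learn. Res.} 13, 2012.
\bibitem{RBG01} L. R\'onyai, L. Babai and M. K. Ganapathy. On the number of zero-patterns of a sequence of polynomials. \emph{J. Amer. Math. Soc.} 14, 2001.
\bibitem{SAJ04} N. Srebro, N. Alon and T. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. \emph{NIPS}, 2004.
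\bibitem{TLSJ26} A. Tajdini, J. C. H. Lee, J. Scarlett and K. Jamieson. Optimal linear regression without a variance. arXiv:2611.27983, 2026.
\bibitem{Warren68} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 1968.
\bibitem{Yan26} H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.
\bibitem{YSZ24} M. Yu, Q. Sun and W.-X. Zhou. Low-rank matrix recovery under heavy-tailed errors. \emph{Bernoulli} 30, 2024.
\end{thebibliography}

\end{document}
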